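# Products versus Bits in Fixed-Accuracy Low-Rank Approximation: A Sharp Bound for Krylov-Type Methods on Geometrically Decaying Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block bidiagonalization algorithm randUBV spends about $\ell^2/2$ inner products on reorthogonalization when it builds a factorization of rank $\ell$. We ask how much of this work can be avoided by any method that forms its vectors from matrix-vector products and linear combinations. Our test matrices have rank $r$, random singular vectors, and separated, randomly perturbed singular values that decay geometrically to the relative tolerance $\tau$. With exact scalars, $2r+1$ inner products recover such a matrix. We prove that with at most $T$ products and $T$ starting vectors, the number of bits that a method must learn about the matrix is
$$\Theta\!\left(\frac{r^2\log_2(1/\tau)}{\ln^2(T/r)}\right),$$
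even if its vector arithmetic is exact and its factors need not be orthogonal. This holds for $3r\le T\le r\tau^{-c}$ with a small constant $c>0$, for $\ln(1/\tau)\le\sqrt r$, and in dimension at least $6T^3/r^2$. The leading constant tends to $2$ when $T/r\to\infty$ and $\ln(T/r)=o(\ln(1/\tau))$. In particular, with $O(r)$ products and $w$-bit scalars, the inner product count of randUBV can be reduced by at most a factor $O(w/\ln(1/\tau))$ on these matrices.

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ with $m\ge n$, and let $\tau$ be a tolerance. The *fixed-accuracy* problem asks for a low-rank matrix $\widehat A$, in factored form, such that
$$\|A-\widehat A\|_F\le\tau\|A\|_F. \tag{1.1}$$
The algorithm randQB_EI of Yu, Gu, and Li [20] spends $O((m+n)\ell^2)$ operations on orthogonalization to reach rank $\ell$. Hallman's randUBV [10] uses block Lanczos bidiagonalization with the one-sided reorthogonalization of Simon and Zha [19], and lowers this cost to $O(n\ell^2)$. The remaining term can still dominate when $A$ is sparse. Hallman suggests [10, §3.2] that selective or partial reorthogonalization [16, 18] could reduce it further.

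For matrices with distinct singular values, exact arithmetic places no obstacle in the way. The short recurrence already produces orthonormal bases, with $O(\ell)$ inner products in total. A lower bound must therefore account for precision. It must also account for methods that give up orthogonality, since (1.1) does not require it, and for methods that replace inner products by additional products with $A$.

Earlier work approaches the question from two sides. Lower bounds for low-rank approximation and principal components [1, 17, 21] count matrix-vector products and treat all other work as free. The upper bounds for small block sizes in [5, 11] are also stated in terms of products. Rounding error analyses, from Paige [15] and Greenbaum [9] to Barlow's study of one-sided reorthogonalization [2], describe particular recurrences.

The closest published result we know is due to Musco, Musco, and Sidford [13, Thm. 3]. They construct spectra with condition number $\kappa$ and few eigenvalues such that any polynomial approximating $1/x$ on tiny intervals around the eigenvalues has degree $\kappa^{\Omega(1)}$. They point out that this limits a method of analysis and is not a lower bound for algorithms, which need not apply one fixed stable polynomial.

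Our goal is a lower bound for algorithms, in a form that is sharp down to the leading constant.

### 1.1. Contributions

We allow an algorithm $T$ products with $A$ or $A^T$, up to $T$ starting vectors, and exact linear combinations at no cost. It learns about $A$ by asking arbitrary yes-or-no questions. An inner product rounded to $w$ bits counts as $w$ questions. Let $N^\star$ be the smallest number of questions with which (1.1) can be met with probability $1/2$ on the random test matrices of section 2.3.

These matrices have singular values running from about $1$ to about $\tau$, with slowly varying logarithmic spacings $h_1,\dots,h_r$. Theorems 4.2 and 5.1 show that, under the size conditions (2.3),
$$N^\star=\frac{2+o(1)}{\ln 2}\cdot\frac{\big(\sum_j h_j^{1/3}\big)^3}{\ln^2(T/r)} \tag{1.2}$$
as $T/r\to\infty$ with $\ln(T/r)=o(\ln(1/\tau))$. The same formula holds up to constant factors down to $T=3r$. For geometric decay, $(\sum_j h_j^{1/3})^3=r^2\ln(1/\tau)$.

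- With $O(r)$ products, $\Omega(r^2\ln(1/\tau)/w)$ inner products of $w$ bits are necessary. A similar bound holds for vector updates, even if $A$ is known exactly (Corollary 6.1).
- Additional products do replace inner products, but slowly. Multiplying their number by $D$ saves only a factor of order $\ln^2D$. For a singular value of multiplicity $r$, the bound $\Omega(r^2\ln(1/\tau))$ persists up to $T=r\tau^{-1/2}$ (Proposition 4.3).

The main difficulty is that the output need not contain approximate singular vectors or orthogonal columns, and it may mix many starting vectors. Lemma 3.1 is the tool that extracts a single scalar polynomial from such an output. Lemma 3.2 then gives the constant in (1.2).

### 1.2. Outline

Section 2 describes the model and the test matrices. Section 3 proves two estimates for polynomials. Section 4 contains the lower bound and section 5 the matching algorithm. Section 6 returns to reorthogonalization, and section 7 discusses what remains open.

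### 1.3. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $X^*$ for the conjugate transpose, and $\lambda_i(W)$ for the $i$th largest eigenvalue of a Hermitian matrix. Put $\ln^+x=\max(0,\ln x)$ and
$$L=\ln(1/\tau),\qquad h=L/r,\qquad \Lambda=\ln(T/r).$$

We will often use the kernel $\psi(y)=-\ln(1-e^{-|y|})$, which satisfies
$$\ln|e^{-x}-e^{-y}|=-\min(x,y)-\psi(x-y). \tag{1.3}$$
For $y>0$, the function $e^{y/2}\psi(y)=\sum_{k\ge1}e^{-(k-1/2)y}/k$ is decreasing and has integral $4\ln2<3$. Hence
$$\sum_{l\ge1}e^{l\delta/2}\psi(l\delta)\le 3/\delta\qquad(\delta>0). \tag{1.4}$$

## 2. Background

### 2.1. Bidiagonalization and its cost

From a random orthonormal block $V_1$ with $b$ columns, block Lanczos bidiagonalization computes the QR factorizations
$$U_kR_k=AV_k-U_{k-1}L_k,\qquad V_{k+1}L_{k+1}^T=A^TU_k-V_kR_k^T.$$
The blocks are assembled into an approximation $UBV^T$, which equals $UU^TA$ in exact arithmetic. In randUBV each $V_{k+1}$ is also orthogonalized against all earlier blocks. Reaching rank $\ell$ takes $2\ell$ products and $O(b\ell)$ inner products for the recurrence. Reorthogonalization adds about $\ell^2/2$ inner products and as many vector updates.

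Suppose that $A$ has rank $r<n$ and distinct nonzero singular values. With $b=1$, a Gaussian start, and exact arithmetic, $U$ almost surely spans the range of $A$ after $r$ steps. The recurrence alone then recovers $A$ from $2r$ products and $2r+1$ norms.

### 2.2. The model

We call vectors in the codomain of $A$ *left vectors* and vectors in its domain *right vectors*. The two types are kept distinct even if $m=n$.

**Definition 2.1.** A *program of size $T$* stores at most $T$ fixed left or right vectors, called sources. It then performs at most $T$ products. Each product applies $A$ or $A^T$ to a fixed linear combination of stored vectors of the appropriate type, and stores the result. The output is $\widehat A=XBY^T$, where $X$ and $Y$ list the stored left and right vectors and $B$ is a fixed real matrix.

An *algorithm of size $T$ with $N$ questions* draws a random seed independent of $A$ and adaptively asks at most $N$ yes-or-no questions about $A$. It then runs a program of size $T$ determined by the seed and the answers.

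A question may be any measurable test, so it can concern vectors that the algorithm would have computed by that point. There is thus no loss in asking all questions first. The model covers randUBV and randQB_EI with Gram–Schmidt QR, provided that the scalars they read are rounded and their vector operations are exact. It likewise covers selective and partial reorthogonalization, restarting, augmentation, polynomial filtering, and sketched inner products. It does not cover linear solves with $A$ or entrywise operations on computed vectors.

A guarantee proved for all sufficiently small rounding errors holds in particular when the vector operations happen to be exact. Our lower bounds therefore apply to every such guarantee.

### 2.3. Test matrices

Fix $K\ge1$. Let $h_1,\dots,h_r>0$ satisfy
$$h_1+\dots+h_r=L,\qquad |\ln(h_{j+1}/h_j)|\le(\ln K)/r. \tag{2.1}$$
Then $h_i/h_j\le K$ for all $i,j$, and so $h/K\le h_j\le Kh$. Put $a_0=0$ and $a_j=h_1+\dots+h_j$. Draw $t_j$ uniformly from the middle third of $[a_{j-1},a_j]$, and set
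$$A=\sum_{j=1}^r\sigma_ju_jv_j^T,\qquad\sigma_j=e^{-t_j}.$$
Here $(u_j)$ and $(v_j)$ are uniformly random orthonormal frames, and the two frames and all the $t_j$ are independent. The case $K=1$ is a perturbed and truncated version of the exponentially decaying test matrix in [10, §5.1].

Consecutive singular values have ratio at least $e^{2h/(3K)}$. In the range (2.3) below, $\|A\|_F^2=O(1/h)$ and $\sigma_r\ge\tau$. The smallest rank that can satisfy (1.1) is therefore $r-O(r/L)$.

Define
$$S=\Big(\sum_{j=1}^rh_j^{1/3}\Big)^3,\qquad\text{so that}\qquad r^2L/K\le S\le r^2L. \tag{2.2}$$
Our standing assumptions are
$$T\ge3r,\qquad C_2\Lambda\le L\le\sqrt r,\qquad m\ge n\ge6T^3/r^2. \tag{2.3}$$
We also write $\Lambda_*=\Lambda+C_1$.

The constants $C_1$ and $C_2$ will depend only on $K$ and on an accuracy parameter $\eta$. We always choose $C_2$ last, and the constants in $O(\cdot)$ do not depend on it. Since $\Lambda>1$, enlarging $C_2$ makes $L/\Lambda_*$, $L$, and $r$ as large as we wish.

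## 3. Estimates for polynomials

### 3.1. Matrix polynomials

The first lemma says that a matrix polynomial whose values near the origin fill many directions must have a large minor on the unit circle. It uses a Stein equation to bound the eigenvalues of a Gramian, an idea familiar from work on displacement structure [3].

We need the matrix Fejér–Riesz theorem [6]. It states that a matrix trigonometric polynomial that is positive definite on $|z|=1$ equals $D(z)^*D(z)$ there, for a square matrix polynomial $D$ that is invertible on $|z|\le1$.

**Lemma 3.1.** *Let $G(z)=\sum_kG_kz^k$ be a matrix polynomial, let $0<\varepsilon<1/\sqrt6$, and put*
$$\Phi=\frac1{2\pi}\int_0^{2\pi}\ln\det\big(I+G(e^{it})^*G(e^{it})\big)\,dt.$$
*If $\sum_k\varepsilon^{2k}G_kG_k^*$ has $d$ eigenvalues that are at least $\varepsilon^{-2}$, then $\Phi\ge d\ln\frac1{6\varepsilon^2}$.*

*Proof.* Factor $I+G^*G=D^*D$ as above. The mean value property gives $|\det D(0)|^2=e^\Phi$. The rational function
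$$\Psi=\begin{bmatrix}G\\I\end{bmatrix}D^{-1}=\sum_{k\ge0}\Psi_kz^k$$
is an isometry on the circle. By Parseval's identity, $\sum_k\|\Psi_kx\|^2=\|x\|^2$ for all $x$.

Consider the subspace of $\ell^2$ spanned by the sequences $(\Psi_kx,\Psi_{k+1}x,\dots)$ with $k\ge1$. It is finite-dimensional because $\Psi$ is rational. On it, let $\mathcal A$ be the left shift and let $\mathcal C$ return the first entry. Let $\mathcal Bx=(\Psi_1x,\Psi_2x,\dots)$. Each of $\mathcal A,\mathcal B,\mathcal C,\Psi_0$ has norm at most one, and $\Psi_k=\mathcal C\mathcal A^{k-1}\mathcal B$ for $k\ge1$.

Set $X(z)=z(I-z\mathcal A)^{-1}\mathcal BD(z)$. Then
$$X=z(\mathcal AX+\mathcal BD),\qquad \begin{bmatrix}G\\I\end{bmatrix}=\mathcal CX+\Psi_0D.$$
The lower block of the second identity reads $I=\mathcal C_2X+D(0)^{-1}D$, where $\mathcal C_2$ is the lower block of $\mathcal C$. Put
$$Y=\begin{bmatrix}X\\D\end{bmatrix}=\sum_kY_kz^k,\qquad \Delta=\begin{bmatrix}I&0\\0&D(0)^{-1}\end{bmatrix}.$$
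We obtain $G=H_1Y$ for a constant matrix with $\|H_1\|^2\le2$, and
$$\Delta Y=\begin{bmatrix}0\\I\end{bmatrix}+zH_2Y,\qquad H_2=\begin{bmatrix}I\\-\mathcal C_2\end{bmatrix}\begin{bmatrix}\mathcal A&\mathcal B\end{bmatrix},\qquad\|H_2\|^2\le4.$$
Comparing coefficients shows that $W=\sum_k\varepsilon^{2k}Y_kY_k^*$ satisfies
$$\Delta W\Delta^*=\operatorname{diag}(0,I)+\varepsilon^2H_2WH_2^*.$$

The matrix in the statement is $H_1WH_1^*$, so $\lambda_i(W)\ge\varepsilon^{-2}/2$ for $i\le d$. For these $i$,
$$\lambda_i(\Delta W\Delta^*)\le1+4\varepsilon^2\lambda_i(W)\le6\varepsilon^2\lambda_i(W).$$
Since $D(0)^{-1}$ is a block of $\Psi_0$, every singular value of $\Delta^{-1}$ is at least one. Horn's inequality for products of singular values now gives
$$\prod_{i\le d}\lambda_i(W)\le|\det\Delta|^{-2}\prod_{i\le d}\lambda_i(\Delta W\Delta^*)\le e^\Phi(6\varepsilon^2)^d\prod_{i\le d}\lambda_i(W).$$
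The claim follows. $\square$

### 3.2. Scalar polynomials

The second lemma says that a polynomial that is large at the scale of the small singular values is very unlikely to be small at all the larger ones. Its first step, replacing roots by their moduli, is standard in minimum modulus estimates [4].

**Lemma 3.2.** *Fix $0<\theta<1/(5K)$ and $\gamma>0$. Assume (2.1) and (2.3), with $C_1$ and then $C_2$ sufficiently large. Let $(1-3\theta)r\le r'\le r$. Let $Q(\lambda)=c\prod_k(\lambda-\zeta_k)$ be a fixed polynomial of degree at most $T$ with*
$$\ln|c|+\sum_k\ln\max\big(|\zeta_k|,e^{-2a_{r'}}\big)\ge\gamma rL. \tag{3.1}$$
*Then, with $\beta=1/\Lambda_*$,*
$$\prod_{j\le r'}\mathbb E\min\big(1,|Q(\sigma_j^2)|^{-\beta}\big)\le\exp\!\big(-(2-40K\theta)\,S/\Lambda_*^2\big).$$

*Proof.* We work in the variable $s=-\ln\lambda$. Cell $j$ is the interval $[2a_{j-1},2a_j]$, of length $d_j=2h_j$, and $2t_j$ is uniform on its middle third. Put $\bar s=2a_{r'}\le 2L$ and $s_k=-\ln|\zeta_k|\in(-\infty,\infty]$. Define
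$$\nu(s)=\#\{k:s_k\ge s\},\qquad f(s)=r+\nu(s),\qquad M(s)=\gamma rL+\int_s^{\bar s}\nu(y)\,dy.$$
For $s\le\bar s$, the integral equals $\sum_k[\min(\bar s,s_k)-\min(s,s_k)]$. Thus (1.3) and (3.1) give
$$\ln|Q(e^{-s})|\ge M(s)-\sum_k\psi(s-s_k). \tag{3.2}$$

The degree bound enters through two inequalities, both valid for large $C_1$:
$$\sum_k\frac1{f(s_k)}\le\sum_{i=1}^T\frac1{r+i}\le\Lambda_*,\qquad \int_0^{\bar s}\frac fM\le\ln\Big(1+\frac{2T}{\gamma r}\Big)+\frac2\gamma\le\Lambda_*. \tag{3.3}$$
The second uses $M'=-\nu$ and $M\ge\gamma rL$. Likewise, $\ln f$ decreases by at most $\Lambda_*$ on $\mathbb R$, and $\ln M$ decreases by at most $\Lambda_*$ on $[0,\bar s]$.

Write $f_j=f(2a_{j-1})$ and $M_j=M(2a_j)$. Let $\delta_{jk}$ be the larger of $d_j/3$ and the distance from $s_k$ to the middle third of cell $j$. Put $E_j=\sum_k\psi(\delta_{jk})$, to which roots at zero contribute nothing.

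*Step 1: discarding cells.* We discard cells $j\le r'$ in four rounds.

(i) Discard the cells across which $f$ or $M$ changes by a factor greater than $e^\theta$. There are at most $2\Lambda_*/\theta$ of them. By (3.3), the remaining cells satisfy
$$\sum_j d_jf_j/M_j\le e^{2\theta}\Lambda_*. \tag{3.4}$$

(ii) Discard the cells with $f_j>\theta M_j$. By (3.4), this removes $O(\Lambda_*/h)$ more cells.

(iii) Call $s$ regular if $f(y)\le f(s)e^{(s-y)/2}$ for all $y<s$. At any other point, the Hardy–Littlewood maximal function of the measure $-d\ln f$ exceeds $1/2$. By the weak type $(1,1)$ inequality, such points have total length $O(\Lambda_*)$. Discard the $O(\Lambda_*/h)$ cells that contain no regular point.

(iv) Since $d_j\le2K$, every remaining cell has $f(s_k)\le e^Kf_je^{\delta_{jk}/2}$ for all $k$. The $l$th nearest middle third on either side of $s_k$ has $\delta_{jk}\ge2lh/(3K)$. Summing over the remaining cells and using (1.4) and (3.3), we find
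$$\sum_j\frac{E_j}{f_j}\le e^K\sum_k\frac1{f(s_k)}\sum_je^{\delta_{jk}/2}\psi(\delta_{jk})\le\frac{9Ke^K\Lambda_*}h.$$
Discard the $O(\Lambda_*/h)$ cells with $E_j>f_j$.

Because $h\le1$ and $\Lambda_*/h=r\Lambda_*/L$, at most $\theta r$ cells are discarded when $C_2$ is large. Call the others good. Every good cell has $E_j\le\theta M_j$.

*Step 2: one good cell.* The function $(1-e^{-y})/y$ is decreasing, so for every $\delta>0$,
$$\psi(y)\le\psi(\max(|y|,\delta))+\ln^+(\delta/|y|).$$
For a good cell, (3.2) therefore gives
$$\ln|Q(\sigma_j^2)|\ge(1-\theta)M_j-Z_j,\qquad Z_j=\sum_k\ln^+\frac{d_j/3}{|2t_j-s_k|}.$$
Only roots with $s_k$ in the interior of cell $j$ contribute to $Z_j$. Let $\mu_j$ be their number. Put $\beta_j=\min(\beta,(1-\theta)/\mu_j)$, with $\beta_j=\beta$ if $\mu_j=0$.

If $s$ is uniform on an interval of length $\delta$, then for every $y$,
$$\mathbb E\max\big(1,\delta/|s-y|\big)^{1-\theta}\le\frac2\delta\int_0^{\delta/2}(\delta/x)^{1-\theta}dx\le\frac2\theta.$$
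Convexity of the exponential gives $\mathbb Ee^{\beta_jZ_j}\le2/\theta$. Hence
$$\mathbb E\min\big(1,|Q(\sigma_j^2)|^{-\beta}\big)\le\mathbb E|Q(\sigma_j^2)|^{-\beta_j}\le\frac2\theta\,e^{-(1-\theta)\beta_jM_j}. \tag{3.5}$$

*Step 3: summing over cells.* Suppose first that at least $\theta r$ good cells have $\beta_j=\beta$. If $C_1\ge2/(\theta\gamma)$, then
$$\sum_{j\text{ good}}\beta_jM_j\ge\theta\gamma r^2L/\Lambda_*\ge2S/\Lambda_*^2.$$

Otherwise let $\mathcal G$ be the set of good cells with $\beta_j<\beta$. It omits at most $5\theta r$ of the indices $1,\dots,r$, so
$$\Big(\sum_{\mathcal G}d_j^{1/3}\Big)^3\ge2(1-5K\theta)^3S.$$
Roots in cell $j$ have $f(s_k)\le f_j$, so (3.3) gives $\sum_j\mu_j/f_j\le\Lambda_*$. By Hölder's inequality and (3.4),
$$\Big(\sum_{\mathcal G}d_j^{1/3}\Big)^3\le\sum_{\mathcal G}\frac{M_j}{\mu_j}\cdot\sum_{\mathcal G}\frac{\mu_j}{f_j}\cdot\sum_{\mathcal G}\frac{d_jf_j}{M_j}\le e^{2\theta}\Lambda_*^2\sum_{\mathcal G}\frac{M_j}{\mu_j}. \tag{3.6}$$

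In both cases,
$$(1-\theta)\sum_{j\text{ good}}\beta_jM_j\ge2(1-\theta)^2e^{-2\theta}(1-5K\theta)^3\frac S{\Lambda_*^2}\ge(2-38K\theta)\frac S{\Lambda_*^2}.$$
Multiply (3.5) over the good cells and bound the other factors by one. Since $S/\Lambda_*^2\ge r(L/\Lambda_*)^2/K$, we have $r\ln(2/\theta)\le\theta S/\Lambda_*^2$ for large $C_2$. This proves the lemma. $\square$

## 4. The lower bound

For a fixed seed, an algorithm with $N$ questions chooses among at most $2^N$ programs. We will show that each program succeeds with very small probability. The argument is analogous to the data-rate theorems of control theory [14], in which growth in unstable directions has to be offset by bits of feedback.

### 4.1. Reduction to independent Gaussian vectors

**Lemma 4.1.** *Let $A$ have uniformly random singular vectors as in section 2.3, and let $\sigma_1,\dots,\sigma_r\in(0,1]$ be independent of them. Suppose that $T\ge r$ and $m\ge n\ge6T^3/r^2$. Fix a program of size $T$ and a set $J\subset\{1,\dots,r\}$ with $q$ elements. Let $\xi_1,\dots,\xi_r\in\mathbb R^{2T}$ be standard Gaussian vectors, independent of each other and of the $\sigma_j$.*

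*There is a real $q\times2T$ matrix polynomial $F$, with rows indexed by $J$ and determined by $(\sigma_j,\xi_j)_{j\in J}$, that has the following properties. Every minor of $F$ is even or odd and has degree at most $T$. The probability that the program satisfies (1.1) is at most $e^{r^3/T}$ times the probability that both*
$$\sum_{i\in J}\Big\|F(\sigma_i)\xi_i-\frac{\sqrt r\,\sigma_i}\tau e_i\Big\|^2\le r^2 \tag{4.1}$$
*and*
$$\sum_{i\notin J}\|F(\sigma_i)\xi_i\|^2\le r^2. \tag{4.2}$$

*Proof.* Choose $\Omega_L\in\mathbb R^{m\times T}$ and $\Omega_R\in\mathbb R^{n\times T}$ with orthonormal columns whose ranges contain the sources. Put $m'=m-T-r-1$ and $n'=n-T-r-1$. We may regard the columns of $\sqrt{m'}\,\Omega_L$ and $\sqrt{n'}\,\Omega_R$ as the sources, and pad the program to exactly $T$ products.

Define the $j$th coordinate of a left vector $x$ to be $u_j^Tx$, and that of a right vector $y$ to be $v_j^Ty$. For the moment, let $\xi_j$ list the $j$th coordinates of the $2T$ sources.

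A product multiplies the $j$th coordinate by $\sigma_j$. The $j$th coordinates of all $3T$ stored vectors are therefore $P(\sigma_j)\xi_j$, where
$$P(z)=\begin{bmatrix}I\\ z(I-z\Gamma)^{-1}\Gamma_0\end{bmatrix}.$$
Here $\Gamma$ and $\Gamma_0$ hold the coefficients of the program, and $\Gamma$ is $T\times T$ and strictly lower triangular. Let $P_L$ and $P_R$ consist of the rows of $P$ that belong to left and right vectors. Then
$$u_i^T\widehat Av_j=(P_L(\sigma_i)\xi_i)^TB\,P_R(\sigma_j)\xi_j.$$
Let row $j\in J$ of $F(z)$ be $(\sqrt r/\tau)(BP_R(\sigma_j)\xi_j)^TP_L(z)$. Since $\|A\|_F^2\le r$, inequality (1.1) implies (4.1) and (4.2).

Every product changes the type of a vector. Hence the columns of $P_L$ are even for left sources and odd for right sources. The same holds for $F$, so each minor is even or odd. A square submatrix of $F$ has the form $H_0+zH_1(I-z\Gamma)^{-1}H_2$ with constant $H_i$. Since $\det(I-z\Gamma)=1$, its determinant equals
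$$\det\begin{bmatrix}I-z\Gamma&-zH_2\\H_1&H_0\end{bmatrix}.$$
Only $T$ rows depend on $z$, each linearly, so the degree is at most $T$.

It remains to replace the $\xi_j$ by Gaussian vectors. The matrix $Z=\Omega_L^T[u_1,\dots,u_r]$ is distributed as a $T\times r$ block of a Haar orthogonal matrix. By [7, Ch. 7], its density on $\|Z\|<1$ is
$$\pi^{-Tr/2}\prod_{i=0}^{r-1}\frac{\mathsf G((m-i)/2)}{\mathsf G((m-T-i)/2)}\,\det(I-Z^TZ)^{m'/2},$$
where $\mathsf G$ is Euler's gamma function. This is at most $(m/2\pi)^{Tr/2}e^{-m'\|Z\|_F^2/2}$. The density of $\sqrt{m'}Z$ therefore exceeds the standard Gaussian density by at most the factor $(m/m')^{Tr/2}\le e^{3T^2r/m}$. The right frame is treated in the same way. The two factors multiply to at most $e^{6T^2r/n}\le e^{r^3/T}$. $\square$

From now on the $\xi_j$ are Gaussian. Put
$$\varphi(z)=\tfrac12\ln\det(I+F(z)^*F(z))\ge0.$$
By the Cauchy–Binet formula, $e^{2\varphi(z)}$ is the sum of the squared moduli of all $\binom{2T+q}q$ minors of $F(z)$, including the empty minor $1$.

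We record three elementary estimates. First, condition on $F$ and the $\sigma_i$. For $i\notin J$ we have $\mathbb E\exp(-\|F(\sigma_i)\xi_i\|^2/2)=e^{-\varphi(\sigma_i)}$, so Markov's inequality gives
$$\mathbb P\big[(4.2)\mid F,\sigma\big]\le\exp\Big(\frac{r^2}2-\sum_{i\notin J}\varphi(\sigma_i)\Big). \tag{4.3}$$
Second, the moment generating function of a chi-squared variable gives
$$\mathbb P\Big[\sum_{i\in J}\|\xi_i\|^2\ge x\Big]\le e^{Tq-x/4}. \tag{4.4}$$
Third, let $\Pi$ be an orthogonal projector of rank at least $q/2$. If (4.1) holds, the triangle inequality gives
$$\max_{i\in J}\|\Pi F(\sigma_i)\|\,\Big(\sum_{i\in J}\|\xi_i\|^2\Big)^{1/2}\ge\frac{\min_{i\in J}\sigma_i}\tau\sqrt{\frac{rq}2}-r. \tag{4.5}$$

### 4.2. Separated singular values

**Theorem 4.2.** *For every $K\ge1$ and $0<\eta<1$ there are constants $C_1,C_2$ such that the following holds under (2.1) and (2.3). An algorithm of size $T$ with $N$ questions satisfies (1.1) on the random matrix of section 2.3 with probability at most*
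$$2^{N-1}\exp\Big(-\frac{(2-\eta)S}{(\Lambda+C_1)^2}\Big).$$
*In particular, $N^\star\ln2\ge(2-\eta)S/(\Lambda+C_1)^2$.*

*Proof.* By conditioning on the seed and taking a union bound, it suffices to treat one program, which is the case $N=0$. Put $\theta=\eta/(100K)$ and $\gamma=\theta^2/(48K)$, and take $C_1$ from Lemma 3.2. Define
$$q=\lfloor\theta r\rfloor,\qquad r'=r-3q,\qquad J=\{r-2q+1,\dots,r-q\},$$
$$g=qh/K,\qquad\varepsilon=e^{-g/3},\qquad R=\varepsilon e^{-a_{r'}}.$$
For large $C_2$ we have $q\ge\theta r/2$ and $g\ge\theta L/(2K)$, so $g/\Lambda$ is as large as we wish. There are $q$ indices after $J$, and $q$ indices between $r'$ and $J$. Consequently
$$\tau\varepsilon^{-3}\le\sigma_i\le\varepsilon^2R\quad(i\in J),\qquad \sigma_i\ge R\quad(i\le r'). \tag{4.6}$$

Apply Lemma 4.1. By (4.4), the inequality
$$\sum_{i\in J}\|\xi_i\|^2<r^2\varepsilon^{-2} \tag{4.7}$$
fails with probability at most $\exp(r^2e^\Lambda-r^2\varepsilon^{-2}/4)\le e^{-2r^2L}$. Fix values of $(\sigma_j,\xi_j)_{j\in J}$ that satisfy (4.1) and (4.7). This fixes $F(z)=\sum_kF_kz^k$ and does not change the distribution of the other variables.

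*Step 1: $F$ fills many directions.* We claim that $W=\sum_k(\varepsilon R)^{2k}F_kF_k^T$ has more than $q/2$ eigenvalues that are at least $\varepsilon^{-2}$. If not, some projector $\Pi$ of rank at least $q/2$ has $\|\Pi W\Pi\|\le\varepsilon^{-2}$. For $0\le\sigma\le\varepsilon^2R$, the Cauchy–Schwarz inequality then gives
$$\|\Pi F(\sigma)\|\le\|\Pi W\Pi\|^{1/2}\Big(\sum_k\varepsilon^{2k}\Big)^{1/2}\le2/\varepsilon.$$
Now (4.5)–(4.7) imply $2r\varepsilon^{-2}\ge\frac12\sqrt\theta\,r\varepsilon^{-3}-r$. This is false for small $\varepsilon$, which proves the claim.

*Step 2: one minor is large.* Apply Lemma 3.1 to $G(z)=F(Rz)$. It yields a point $z_0$ with $|z_0|=R$ and $\varphi(z_0)\ge\frac q4\ln\frac1{6\varepsilon^2}$. There are at most $(3eT/q)^q$ minors, so some minor $p$ satisfies
$$\ln|p(z_0)|\ge\frac{qg}6-\frac q4\ln6-\frac q2\ln\frac{3eT}q\ge\frac{qg}8.$$
Write $p(z)=Q(z^2)$ if $p$ is even and $p(z)=(z/R)Q(z^2)$ if it is odd. Then $|Q(z_0^2)|=|p(z_0)|$, and
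$$|Q(\sigma^2)|\le|p(\sigma)|\le e^{\varphi(\sigma)}\qquad(\sigma\ge R). \tag{4.8}$$
Each root $\zeta$ of $Q$ satisfies $|z_0^2-\zeta|\le(1+\varepsilon^2)\max(|\zeta|,e^{-2a_{r'}})$. The left side of (3.1) is therefore at least
$$qg/8-T\varepsilon^2\ge qg/12\ge\gamma rL.$$

*Step 3: the larger singular values.* Use $\min(1,x)\le x^\beta$ in (4.3), with $\beta=1/\Lambda_*$, and drop the terms with $i>r'$. By (4.8), independence, and Lemma 3.2, the conditional probability of (4.2) is at most
$$e^{\beta r^2/2}\prod_{i\le r'}\mathbb E\min\big(1,|Q(\sigma_i^2)|^{-\beta}\big)\le\exp\Big(\frac{r^2}{2\Lambda_*}-(2-0.4\eta)\frac S{\Lambda_*^2}\Big).$$
The program thus succeeds with probability at most
$$e^{r^3/T}\Big[e^{-2r^2L}+\exp\Big(\frac{r^2}{2\Lambda_*}-(2-0.4\eta)\frac S{\Lambda_*^2}\Big)\Big].$$
By (2.2), the ratios of $r^3/T=r^2e^{-\Lambda}$ and $r^2/\Lambda_*$ to $S/\Lambda_*^2$ are $O(1/L)$ and $O(\Lambda_*/L)$, respectively. For large $C_2$, the bound is therefore at most $\frac12\exp(-(2-\eta)S/\Lambda_*^2)$. $\square$

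### 4.3. Repeated singular values

A singular value of high multiplicity is the case in which randUBV relies on augmentation. Here no polynomial estimates are needed, and the bound does not weaken as $T$ grows.

**Proposition 4.3.** *Let $A=\sum_{j\le r}u_jv_j^T$ with independent uniformly random frames and $r\ge2$. Suppose that $\tau$ is below a sufficiently small absolute constant, $r\le T\le r\tau^{-1/2}$, and $m\ge n\ge6T^3/r^2$. Then an algorithm of size $T$ with $N$ questions satisfies (1.1) with probability at most $2^Ne^{-r^2L/40}$.*

*Proof.* Fix a program and apply Lemma 4.1 with $q=\lfloor r/2\rfloor\ge r/3$. Suppose that (4.1) holds and $\sum_{i\in J}\|\xi_i\|^2<r^2/\tau$. By (4.5), every projector $\Pi$ of rank at least $q/2$ has $\|\Pi F(1)\|>\tau^{-1/2}/3$. More than $q/2$ singular values of $F(1)$ therefore exceed $\tau^{-1/2}/3$, and so $\varphi(1)\ge rL/15$.

By (4.3) and (4.4), the program succeeds with probability at most
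$$e^{r^2}\big[\exp(r^2\tau^{-1/2}-r^2/(4\tau))+\exp(r^2/2-r^2L/30)\big]\le e^{-r^2L/40}.$$
A union bound over programs completes the proof. $\square$

## 5. A matching algorithm

We now attain the bound of Theorem 4.2 with a single source. The algorithm asks for approximations to the singular values and places multiple roots at them. Repeating roots at large eigenvalues is a known way to make a polynomial tolerate perturbations [8, 9, 13]. Our multiplicities are chosen to give near equality in (3.6).

**Algorithm 1.** The inputs are integers $\mu_j\ge1$ and precisions $p_j>0$.

1. For each $j$, ask for a number $x_j$ in the middle third of $[2a_{j-1},2a_j]$ with $x_j\le2t_j\le x_j+e^{-p_j}$. Put $\tilde\lambda_j=e^{-x_j}$.
2. Draw a standard Gaussian right vector $\omega$, and let $c_j=v_j^T\omega$. Ask whether $r^{-2}\le|c_j|\le r$ for all $j$, and give up if not. Otherwise ask for numbers $\tilde c_j$ with $|\tilde c_j-c_j|\le\tau r^{-5}$.
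3. Form $y_j=Q_j(A^TA)\omega/\tilde c_j$, where
$$Q_j(\lambda)=\frac\lambda{\tilde\lambda_j}\prod_{i\ne j}\Big(\frac{\lambda-\tilde\lambda_i}{\tilde\lambda_j-\tilde\lambda_i}\Big)^{\mu_i}.$$
4. Return $\widehat A=(AY)Y^T$, where $Y=[y_1,\dots,y_r]$.

All columns of $Y$ and $AY$ are combinations of $(A^TA)^k\omega$ and $A(A^TA)^k\omega$ with $k\le\sum_j\mu_j$. The algorithm therefore has size at most $3\sum_j\mu_j$.

**Theorem 5.1.** *For every $K\ge1$ and $0<\eta<1$ there are constants $C_1,C_2$ such that the following holds under (2.1) and (2.3). With suitable inputs, Algorithm 1 has size at most $T$, returns a matrix of rank at most $r$, and satisfies (1.1) on the random matrix of section 2.3 with probability at least $1-2/r$. The number $N$ of questions can be made to satisfy*

*(a) $N\ln2\le3r^2L$ in all cases;*

*(b) $N\ln2\le(2+\eta)S/\Lambda^2$ if $\Lambda\ge C_1$.*

*Proof.* For (a), take every $\mu_j=1$. For (b), fix $0<\theta<1$ so small that
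$$2(1+\theta)(K^{3\theta}+\theta)/(1-\theta)^2<2+\eta, \tag{5.1}$$
and put
$$\Lambda_0=\Lambda-\ln\frac6\theta,\qquad\alpha_j=\Lambda_0\Big(\frac{h_j}S\Big)^{1/3},\qquad\mu_j=\big\lceil\theta^{-1}e^{\alpha_{j+1}+\dots+\alpha_r}\big\rceil.$$
For large $C_1$ we have $\Lambda_0\ge(1-\theta)\Lambda$. The $\alpha_j$ sum to $\Lambda_0$ and lie within a factor $K$ of $\alpha=\Lambda_0/r$. In both cases $\sum_j\mu_j\le T/3$.

With a constant $C_3$ to be chosen, set
$$\overline M_k=2\sum_{i>k}\mu_i(a_i-a_{k-1}),\qquad p_k=\overline M_k/\mu_k+C_3r/L.$$
We will use that $r/L\ge\sqrt r\ge\max(L,\ln r)$.

*Step 1: an auxiliary bound.* Define
$$M_j=\sum_{i>j}\mu_i(x_i-x_j)\le\overline M_j,\qquad E_j=\sum_{i\ne j}\mu_i\psi(x_i-x_j).$$
We claim that
$$E_j-M_j\le O(r/L)\qquad\text{for every }j. \tag{5.2}$$
We have $|x_i-x_j|\ge|i-j|h/K$. For large $C_2$ we also have $\mu_i\le2\mu_je^{|i-j|h/(2K)}$. By (1.4), it follows that $E_j\le12K\mu_j/h$. This proves (5.2) whenever $\mu_j=O(1)$, which covers case (a) and the indices $j>r-1/\alpha$ in case (b).

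For the other indices in case (b),
$$M_j\ge\sum_{1\le l\le1/\alpha}\frac{\mu_je^{-K}}2\cdot\frac{lh}K\ge\frac{e^{-K}\mu_jh}{8K\alpha^2}\ge E_j,$$
because $h/\alpha=L/\Lambda_0$ is large. This proves (5.2).

*Step 2: accuracy.* Let $k\ne j$. For every $i$ we have $|\sigma_k^2-\tilde\lambda_i|\le e^{-\min(x_i,x_k)}$, and for $i=k$ there is an additional factor $e^{-p_k}$. Applying (1.3) to the denominators of $Q_j$ gives
$$\ln|Q_j(\sigma_k^2)|\le2L-p_k\mu_k+\sum_{i\ne j}\mu_i\big[\min(x_i,x_j)-\min(x_i,x_k)\big]+E_j.$$
The omitted term $i=j$ is nonnegative, and the full sum equals $M_k-M_j$. By (5.2) and the choice of $p_k$,
$$\ln|Q_j(\sigma_k^2)|\le-C_3r/L+O(r/L).$$
The value $Q_j(\sigma_j^2)$ is a product of at most $T\le re^L$ factors, each within $2Ke^{-p_j}/h$ of one. A sufficiently large constant $C_3$ therefore ensures that the matrix $[Q_j(\sigma_k^2)]_{k,j}$ differs from the identity by at most $\tau r^{-6}$ in each entry.

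The $c_j$ are standard Gaussian, so the algorithm gives up with probability at most $2/r$. Suppose that it does not, and put $V_A=[v_1,\dots,v_r]$. Since $Q_j(0)=0$, we have $Y=V_A(I+H)$, where each entry of $H$ is at most $4\tau r^{-3}$ in modulus. Hence
$$\|A-AYY^T\|_F\le\|A\|_F\,(2\|H\|+\|H\|^2)\le\tau\|A\|_F.$$

*Step 3: counting questions.* Binary search finds $x_j$ with at most $p_j/\ln2+2$ questions, and $\tilde c_j$ with $O(L+\ln r)$ questions. Thus
$$N\ln2\le\sum_k\overline M_k/\mu_k+O(r^2/L). \tag{5.3}$$
In case (a), $\overline M_k\le2rL$, and the claim follows.

In case (b),
$$\frac{\overline M_k}{\mu_k}\le2(1+\theta)\sum_{l=1}^{r-k}(h_k+\dots+h_{k+l})\,e^{-(\alpha_{k+1}+\dots+\alpha_{k+l})}.$$
By (2.1), the terms with $l\le\theta r$ sum to at most
$$K^\theta h_k\sum_{l\ge0}(l+1)e^{-l\alpha_kK^{-\theta}}\le K^\theta h_k\Big(1+\frac{K^\theta}{\alpha_k}\Big)^2\le\Big(K^{3\theta}+\frac\theta2\Big)\frac{h_k}{\alpha_k^2},$$
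since $\alpha_k$ is small. The other terms sum to at most $rLe^{-\theta\Lambda_0/K}$. For large $C_1$ this is at most $\frac\theta2h_k/\alpha_k^2$, because $h_k/\alpha_k^2\ge rL/(K^3\Lambda_0^2)$.

Finally, $\sum_kh_k/\alpha_k^2=S/\Lambda_0^2$, and the error term in (5.3) is $O(\Lambda^2/L^2)\cdot S/\Lambda^2$. The strict inequality (5.1) now gives (b) for large $C_2$. $\square$

Together, Theorems 4.2 and 5.1 give $N^\star=\Theta(r^2L/\Lambda^2)$ throughout the range (2.3). Since $\eta$ is arbitrary, they also give the asymptotic formula (1.2).

Algorithm 1 shows that the lower bound is sharp in its model. It relies on exact vector arithmetic and on general questions, and we do not propose it as a practical method.

## 6. Reorthogonalization costs

We now specialize to methods that use a number of products proportional to the rank, as randUBV does when it is run to rank $\ell=O(r)$.

**Corollary 6.1.** *Fix $K\ge1$ and an integer $D\ge3$. There are constants $c,L_0>0$ with the following property. Assume (2.1), $L_0\le L\le\sqrt r$, and $m\ge n\ge6D^3r$. Consider a method that runs a program of size $Dr$ and satisfies (1.1) with probability at least $1/2$ on the random matrix of section 2.3.*

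*(a) If it learns about $A$ only through $w$-bit scalars, such as rounded inner products, then in the worst case it reads at least $cr^2L/w$ of them.*

*(b) Suppose instead that it knows $A$ exactly, but takes its sources from lists drawn independently of $A$. Suppose that each of its instructions fetches the next source, performs a product with a stored vector, forms $\alpha x+\beta y$, or adds $\alpha xy^T$ to the output. Here $x,y$ are stored vectors and $\alpha,\beta$ are $w$-bit numbers. Then in the worst case it executes at least $cr^2L/(w+\ln r)$ instructions.*

*Proof.* Theorem 4.2 and (2.2) give $N^\star=\Omega(r^2L)$. Part (a) follows because each scalar amounts to $w$ questions.

For (b), a list of at most $M$ instructions can be encoded in $O(M(w+\ln M))$ bits. The list is a function of $A$ and the seed, so an algorithm can obtain it with that many questions. Hence $M(w+\ln M)=\Omega(r^2L)$. This gives the claim when $M\le r^3$, and the claim is immediate otherwise. $\square$

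For $\ell=O(r)$, randUBV computes $O(r^2)$ inner products. By part (a), no method in the model with $O(r)$ products and sources saves more than a factor $O(w/\ln(1/\tau))$ on these matrices. If the tolerance is a fixed power of $2^{-w}$, this factor is a constant. That includes tolerances near the square root of the unit roundoff, the limit of the error indicators in [10, 20].

Part (b) shows that cheaper inner products alone would not remove the quadratic cost. If the core matrix has $O(r)$ nonzero entries, as a block bidiagonal matrix with fixed block size does, then all but $O(r)$ of the instructions are vector updates.

Finally, bidiagonalization to rank $O(r)$ with block size $b$ and no reorthogonalization reads $O(br)$ scalars. In our model it can succeed on these matrices with probability $1/2$ only if $bw=\Omega(r\ln(1/\tau))$. Thus either the block size or the precision must grow with the rank. This contrasts with the exact arithmetic analyses of [5, 11, 12], where all block sizes up to the target rank have nearly the same worst-case bounds on the number of products.

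## 7. Conclusions

We have determined how much a Krylov-type method must learn in order to solve the fixed-accuracy problem on random matrices with nearly geometric singular value decay. For geometric decay the answer is asymptotically $2r^2\log_2(1/\tau)/\ln^2(T/r)$ bits. In this model the quadratic reorthogonalization cost of randUBV cannot be avoided by giving up orthogonal factors, and additional products reduce it only by the square of a logarithm.

The results are asymptotic. The constant $C_2$ produced by our proof is large, so the theorems give no numerical prediction at double precision. They also count scalars and vector operations, and do not exclude savings in flops from fast matrix multiplication.

Three questions remain open. First, we have not identified the leading constant when $T/r$ stays bounded. Second, the power-law spectra tested in [10] do not satisfy (2.1) with a fixed $K$. Third, we have not shown that a floating-point variant of randUBV attains the count $O(r+r^2\ln(1/\tau)/w)$ when $w$ is much larger than $\ln(1/\tau)$. Partial reorthogonalization is the natural candidate.

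## References

[1] A. Bakshi and S. Narayanan, *Krylov methods are (nearly) optimal for low-rank approximation*, FOCS 2023; arXiv:2304.03191.

[2] J. L. Barlow, *Reorthogonalization for the Golub–Kahan–Lanczos bidiagonal reduction*, Numer. Math., 124 (2013).

[3] B. Beckermann and A. Townsend, *On the singular values of matrices with displacement structure*, SIAM J. Matrix Anal. Appl., 38 (2017).

[4] R. P. Boas, *Entire Functions*, Academic Press, 1954.

[5] T. Chen, E. N. Epperly, R. A. Meyer, C. Musco, and A. Rao, *Does block size matter in randomized block Krylov low-rank approximation?*, arXiv:2508.06486, 2025.

[6] M. A. Dritschel and J. Rovnyak, *The operator Fejér–Riesz theorem*, in A Glimpse at Hilbert Space Operators, Birkhäuser, 2010.

[7] M. L. Eaton, *Group Invariance Applications in Statistics*, Institute of Mathematical Statistics, 1989.

[8] M. Embree, J. A. Loe, and R. B. Morgan, *Polynomial preconditioned Arnoldi with stability control*, SIAM J. Sci. Comput., 43 (2021).

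[9] A. Greenbaum, *Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences*, Linear Algebra Appl., 113 (1989).

[10] E. Hallman, *A block bidiagonalization method for fixed-accuracy low-rank matrix approximation*, arXiv:2101.01247, 2021.

[11] R. A. Meyer, C. Musco, and C. Musco, *On the unreasonable effectiveness of single vector Krylov methods for low-rank approximation*, SODA 2024; arXiv:2305.02535.

[12] C. Musco and C. Musco, *Randomized block Krylov methods for stronger and faster approximate singular value decomposition*, NIPS 2015; arXiv:1504.05477.

[13] C. Musco, C. Musco, and A. Sidford, *Stability of the Lanczos method for matrix function approximation*, SODA 2018; arXiv:1708.07788.

[14] G. N. Nair and R. J. Evans, *Stabilizability of stochastic linear systems with finite feedback data rates*, SIAM J. Control Optim., 43 (2004).

[15] C. C. Paige, *The Computation of Eigenvalues and Eigenvectors of Very Large Sparse Matrices*, Ph.D. thesis, University of London, 1971.

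[16] B. N. Parlett and D. S. Scott, *The Lanczos algorithm with selective orthogonalization*, Math. Comp., 33 (1979).

[17] M. Simchowitz, A. El Alaoui, and B. Recht, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, STOC 2018; arXiv:1804.01221.

[18] H. D. Simon, *The Lanczos algorithm with partial reorthogonalization*, Math. Comp., 42 (1984).

[19] H. D. Simon and H. Zha, *Low-rank matrix approximation using the Lanczos bidiagonalization process with applications*, SIAM J. Sci. Comput., 21 (2000).

[20] W. Yu, Y. Gu, and Y. Li, *Efficient randomized algorithms for the fixed-precision low-rank matrix approximation*, SIAM J. Matrix Anal. Appl., 39 (2018).

[21] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin, *Matrix-vector complexity of low-rank approximation*, arXiv:2609.35840, 2026.
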